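# Monotone curves and the limits of model robustness for individualized treatment rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of an individualized treatment rule require a correct propensity model or a correct outcome model. We show that less is needed, and determine how much less. We consider two treatments, bounded outcomes, no unmeasured confounding and strict positivity. For parametric working models such as linear and logistic ones, and a parametric class containing an optimal rule, we construct an estimator whose regret is at most of order $n^{-1/2}$ plus a product of two distances. One is the distance from the outcome model to the *interval between* the two regression functions. The other is the distance from the propensity model to an analogous interval. Both models may therefore be wrong wherever treatment matters.

These interval conditions belong to a continuum of conditions indexed by monotone curves, and we prove that this continuum is exhaustive in the following sense. Consider a finitely parametrized family of pointwise restrictions on the propensity and outcome regressions, subject to definability and continuity conditions and excluding exact ties. Leave the covariate distribution free, and add the populations in which covariates are irrelevant. Uniform root-$n$ regret is then attainable if and only if a curve condition holds. We also give a matching minimax lower bound, and a polynomial-time convex relaxation with corresponding guarantees in reproducing kernel Hilbert spaces.

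## 1. Introduction

An individualized treatment rule (ITR) assigns treatment according to a patient's characteristics. Its value is the mean outcome it would produce, and its regret is the shortfall from the best possible value. To estimate an ITR from observational data one must adjust for confounding, usually through working models for the propensity score and the outcome regression. Such models are rarely correct, so it matters how much a good rule depends on them.

Indirect methods such as $Q$-learning rely on the outcome model (Qian and Murphy, 2011). Outcome weighted learning relies on the propensity score (Zhao et al., 2012). Direct methods that maximize an augmented inverse probability weighted estimator (AIPWE) of the value need only one of the two (Zhang et al., 2012). Zhao et al. (2019) introduced a convex relaxation of this approach, efficient augmentation and relaxation learning (EARL). Athey and Wager (2021) proved root-$n$ regret within a class of rules when the product of the two nuisance errors is $o(n^{-1/2})$.

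For estimating the size of an effect, double robustness is known to be a limit. Without further structure, the product of the nuisance errors cannot be removed (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Neither can the product of the approximation errors of two working models (Hu and Simchi-Levi, 2026). A treatment decision, however, needs only a sign. The distinction is visible in Proposition 3.1 of Zhao et al. (2019): the minimizer of their surrogate risk depends on the misspecified working model, but its sign does not. We ask how much robustness is available to a sign.

We replace the pair of working models by a *working curve*, a monotone curve in the plane of propensity and mean outcome. Two rules that disagree about a patient are compared at the point where their curves cross. For two treatments, bounded outcomes and strict positivity, we obtain the following results.

1. For classes of rules and curves of finite Vapnik–Chervonenkis (VC) dimension, the resulting estimator has root-$n$ regret whenever an optimal rule has a curve that is close enough to the truth, relative to the local treatment effect (Theorem 3.1). In particular, the usual product bound holds with errors replaced by distances to intervals (Corollary 3.1). This covers models in which the optimal value has no uniformly consistent estimator.
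2. For the parametric families of pointwise restrictions in Assumption 2, such a curve condition is also necessary for uniform root-$n$ regret, whatever the estimator (Theorem 3.2).
3. In the worst case over classes of a given dimension, the regret bound is sharp up to a factor depending on positivity (Theorem 3.3).
4. A weighted hinge-loss program with suitably calibrated weights has the same kind of robustness in polynomial time. Its bound involves an approximation error and Hilbert space norms (Theorem 3.4).

Several ingredients have precedents. The residual product we use is due to Robinson (1988) and Robins et al. (1992). Estimation by pairwise comparisons follows Birgé (2006) and Baraud et al. (2017). The interval conditions are covariate-dependent versions of Mittal's (1991) conditions for two contingency tables to avoid Simpson's paradox, and VanderWeele (2008) used monotonicity to sign confounding bias. Our measure of distance to a curve comes from Fitzpatrick (1988). The planar separation fact behind Theorem 3.2 was proved by Kramkov and Xu (2019, Lemma 2.12) in work on martingale transport; we give a short explicit construction. Our lower bounds hide confounding at fine scales, as in Robins and Ritov (1997), and our relaxation uses kernel defensive forecasting (Vovk, 2007). To our knowledge, the crossing estimator, the regret bounds and the characterization are new.

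Section 2 describes the estimators and Section 3 states their properties. Section 4 contrasts them with value-based methods, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methods

### 2.1 Background and preliminaries

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{-1,1\}$, and an outcome $Y$ for which larger is better. Write $Z_a=I(A=a)$ and
$$\pi(a;x)=P(A=a\mid X=x),\quad Q(x,a)=E(Y\mid X=x,A=a),\quad m(x)=E(Y\mid X=x).$$
We abbreviate $\pi(1;x)$ to $\pi(x)$. Under consistency and no unmeasured confounding, a rule $d:\mathbb R^p\to\{-1,1\}$ has value $V(d)=E\,Q\{X,d(X)\}$. Let $d^*$ be optimal among all rules, let $V^*=V(d^*)$, and let $\operatorname{Reg}(d)=V^*-V(d)$. The following assumption is in force throughout.

**Assumption 1.** *$Y\in[0,1]$, and for a known $\eta\in(0,1/4]$ the functions $\pi$ and $Q$ take values in $J=[\eta,1-\eta]$.*

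The condition on $Q$ can be arranged by rescaling a bounded outcome. Put $\Delta(x)=Q(x,1)-Q(x,-1)$ and
$$\kappa(x)=\operatorname{Cov}(Z_1,Y\mid X=x)=\pi(x)\{1-\pi(x)\}\Delta(x).$$
The weighted regret $R(d)=E\{|\kappa|I(d\kappa<0)\}$ satisfies
$$4R(d)\le\operatorname{Reg}(d)\le 2R(d)/\eta. \tag{1}$$
For any numbers $e$ and $b$,
$$E\{(Z_a-e)(Y-b)\mid X=x\}=a\kappa(x)+\{\pi(a;x)-e\}\{m(x)-b\}. \tag{2}$$
Double robustness makes the last product vanish. A correct decision requires only that the product not overturn the first term.

Two closed intervals will measure the room this leaves. The interval $I_Q(x)$ has endpoints
$$Q(x,1)=m+\kappa/\pi,\qquad Q(x,-1)=m-\kappa/(1-\pi).$$
The interval $I_\pi(x)$ has endpoints $\pi+\kappa/m$ and $\pi-\kappa/(1-m)$. For a binary outcome these are $P(A=1\mid X=x,Y=1)$ and $P(A=1\mid X=x,Y=0)$.

We write $\mathbb P_n$ for the empirical mean and $\|\cdot\|$ for the $L_2(P)$ norm. The letter $K$ denotes a universal constant, and $K_\eta$ a constant depending only on $\eta$.

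A set is *definable* if it is described by a first-order formula over the reals using polynomials, the exponential function and inequalities. A parametric family is definable if one such formula describes it jointly in its finitely many parameters and its arguments. Linear rules, and linear or logistic models truncated to $J$, are examples. Every definable family of sets has finite VC dimension (Wilkie, 1996; van den Dries, 1998, Chapter 5). We assume that suprema and approximate maximizers are measurable, which can always be arranged for definable families.

### 2.2 Working curves

A *working curve* is a map $\gamma(s)=\{e(s),b(s)\}\in J^2$, for $2\eta\le s\le 2-2\eta$, with $e$ and $b$ nondecreasing and $e(s)+b(s)=s$. It is thus a monotone path between opposite corners of $J^2$. Its *gap* at $(q,m)\in J^2$ is
$$\rho_\gamma(q,m)=\max_s\,\{e(s)-q\}\{m-b(s)\}.$$
At $s=q+m$ the product is a square. Hence the gap is positive off the curve, and by monotonicity it is zero on the curve.

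A *candidate* $c=(d,\gamma)$ consists of a rule $d$ and, for each $x$, a curve $\gamma_x=\{e(x,\cdot),b(x,\cdot)\}$. The first coordinate refers to the probability of receiving the treatment that $d$ recommends. Put $\rho_c(x)=\rho_{\gamma_x}[\pi\{d(x);x\},m(x)]$, and for $0<\lambda\le1$ define
$$B_\lambda(c)=E\,(\rho_c-d\kappa+\lambda|\kappa|)_+ .$$
Then $B_\lambda(c)=0$ exactly when $d$ is optimal and the following *curve condition* holds:
$$\rho_c(X)\le(1-\lambda)|\kappa(X)|\quad\text{almost surely.} \tag{3}$$
A correct propensity model supplies a vertical segment through the truth, and a correct model for $m$ supplies a horizontal one. Condition (3) allows any monotone curve, and allows the curve to miss the truth.

### 2.3 The crossing estimator

Let $c=(d,\gamma)$ and $c'=(d',\gamma')$ be candidates. Their *crossing set* at $x$ consists of the points $(e,b)$ on $\gamma_x$ for which $(1-e,b)$ is on $\gamma'_x$.

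**Lemma 2.1.** *The crossing set is a single point or a segment parallel to an axis. Let $(\bar e,\bar b)$ be its midpoint at $x=X$, and define*
$$h(c,c')=I\{d(X)\ne d'(X)\}\,(Z_{d(X)}-\bar e)(Y-\bar b).$$
*Then $h(c',c)=-h(c,c')$, and for every $\lambda\in(0,1]$,*
$$E\,h(c,c')\ge\lambda R(d')-B_\lambda(c).$$

The inequality assumes nothing about the rival curve $\gamma'$. A candidate that satisfies (3) with an optimal rule therefore beats every suboptimal rule, whatever curve accompanies that rule.

Given a class $\mathcal C$ of candidates, the *crossing estimator* $\hat c=(\hat d,\hat\gamma)$ maximizes
$$c\mapsto\inf_{c'\in\mathcal C}\mathbb P_n\,h(c,c')$$
over $\mathcal C$, to within $1/n$. It does not depend on $\lambda$.

Ordinary working models generate candidates as follows. Let $\mathcal D$ be a class of rules, and let $\mathcal E$ and $\mathcal B$ be classes of $J$-valued functions of $x$, serving as propensity and outcome models. Write $e^{(1)}=e$ and $e^{(-1)}=1-e$. For $d\in\mathcal D$, $e_0\in\mathcal E$, $b_0\in\mathcal B$ and $t>0$, take the line of slope $t$ through $\{e_0^{(d(x))}(x),b_0(x)\}$ and truncate both coordinates to $J$. We denote the resulting class by $\mathcal C(\mathcal D,\mathcal E,\mathcal B)$.

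### 2.4 Convex relaxation via calibrated weights

The crossing estimator solves a nonconvex problem. We now describe a convex alternative.

Let $\mathcal H_0$ and $\mathcal H_1$ be separable reproducing kernel Hilbert spaces on $\mathbb R^p$ and $\mathbb R^p\times J^2$. We assume that their kernels $k_0$ and $k_1$ are measurable and bounded by one, and that $k_1$ is uniformly Lipschitz in its $J^2$ arguments. Put $k=(1+k_0)^2k_1$ and $O_i=(Z_{1,i},Y_i)$.

For $i=1,\dots,n$ in turn, define
$$\Phi_i(\omega)=\sum_{j<i}k\{(X_i,\omega),(X_j,\omega_j)\}(O_j-\omega_j)\in\mathbb R^2,$$
and choose $\omega_i=(e_i,b_i)\in J^2$ with
$$\max_{o\in J^2}\langle\Phi_i(\omega_i),o-\omega_i\rangle\le1. \tag{4}$$
By Brouwer's theorem, the map sending $\omega$ to the projection of $\omega+\Phi_i(\omega)$ on $J^2$ has a fixed point. There the left side of (4) is zero. That side is $O(n)$-Lipschitz in $\omega$, so a grid of $O(n^2)$ points contains a solution. We take the first one.

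With weights $S_i=(Z_{1,i}-e_i)(Y_i-b_i)$ and a radius $F\ge1$, let
$$\tilde f\in\arg\max\Big\{\sum_iS_if(X_i):\ \|f\|_{\mathcal H_0}\le F,\ \max_i|f(X_i)|\le1\Big\},\qquad \tilde d=\operatorname{sgn}\tilde f. \tag{5}$$
On its feasible set, (5) is equivalent to minimizing the weighted hinge loss $\sum_i|S_i|\{1-\operatorname{sgn}(S_i)f(X_i)\}_+$. It is a convex program in $n$ variables. Given kernel evaluations, the procedure runs in polynomial time to any inverse-polynomial accuracy.

## 3. Theoretical properties

Say that $\mathcal C$ has *dimension at most* $v\ge1$ if, as $c$ ranges over $\mathcal C$, the sets $\{x:d(x)=1\}$ and the sets $\{(x,s,r):b(x,s)\ge r\}$ each form a class of VC dimension at most $v$. The following result is proved in Appendix A.

**Theorem 3.1.** *Suppose that Assumption 1 holds and $\mathcal C$ has dimension at most $v$. For every $c\in\mathcal C$ and $\lambda\in(0,1]$,*
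$$E\operatorname{Reg}(\hat d)\le\frac{4}{\eta\lambda}\Big\{B_\lambda(c)+K\sqrt{v/n}\Big\}.$$

For working functions $e_0$ and $b_0$, define
$$D_\pi(e_0)=\|\operatorname{dist}\{e_0(X),I_\pi(X)\}\|,\qquad D_Q(b_0)=\|\operatorname{dist}\{b_0(X),I_Q(X)\}\|.$$
The next result is proved in Appendix B.

**Corollary 3.1.** *Suppose that Assumption 1 holds and $\mathcal C=\mathcal C(\mathcal D,\mathcal E,\mathcal B)$ has dimension at most $v$.*

*(a) We have*
$$E\operatorname{Reg}(\hat d)\le K_\eta\Big\{\inf_{d\in\mathcal D}\operatorname{Reg}(d)+\inf_{e_0\in\mathcal E}D_\pi(e_0)\inf_{b_0\in\mathcal B}D_Q(b_0)+\sqrt{v/n}\Big\}.$$

*(b) If $d^*\in\mathcal D$, then for all $e_0\in\mathcal E$, $b_0\in\mathcal B$ and $t>0$,*
$$E\operatorname{Reg}(\hat d)\le K_\eta\left[E\left(\frac{\{m-b_0-td^*(\pi-e_0)\}^2}{4t}-\frac{|\kappa|}{2}\right)_{\!+}+\sqrt{v/n}\right].$$

The dimension is finite whenever $\mathcal D$, $\mathcal E$ and $\mathcal B$ are definable. For linear rules and truncated linear models, the relevant sets are described by a bounded number of polynomial inequalities of bounded degree. In that case $v$ is at most a constant times the number of coefficients (Goldberg and Jerrum, 1995).

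Suppose that $d^*\in\mathcal D$. Part (a) gives root-$n$ regret as soon as some member of the outcome model passes between the two regression functions. The analyst need not know which member does so, and the propensity score may be arbitrary. The symmetric statement holds for the propensity model.

Part (a) also contains the usual product bound, because $D_\pi(e_0)\le\|e_0-\pi\|$ and $D_Q(b_0)\le\min_a\|b_0-Q(\cdot,a)\|$. To use arbitrary nuisance estimates from an independent sample, truncate them to $J$ and take $\mathcal E$ and $\mathcal B$ to be singletons.

Part (b) covers cases in which neither interval condition holds. Its first term vanishes if $m-b_0=td^*(\pi-e_0)$, however large the two errors are. It also vanishes, with $t=c_2/c_1$, if $|\pi-e_0|\le c_1|\kappa|^{1/2}$ and $|m-b_0|\le c_2|\kappa|^{1/2}$ for positive constants with $c_1c_2\le1/2$.

**Remark 1.** These bounds do not conflict with the lower bounds for effect estimation cited in Section 1. Both intervals shrink to points where $\Delta=0$. The gain is that the accuracy demanded of the models decreases as the treatment effect grows.

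We next ask whether some other estimator could be robust in a way that no curve describes. Call $\{\pi(x),Q(x,1),Q(x,-1)\}\in J^3$ the *profile* at $x$. A profile determines $m$ and $\kappa$, and it *favors* $a$ if $a\kappa>0$.

A pointwise restriction states that, for some unknown $\theta$, the profile at each $x$ lies in a set $M_\theta(x)$. For example, a propensity model $e_\theta$ corresponds to the profiles with first coordinate $e_\theta(x)$. The assumption that one of several working models is correct has the same form, with $\theta$ also indicating which one.

**Assumption 2.** *The family $\{M_\theta(x)\}$ is definable, and its profiles have $\kappa\ne0$. Each $M_\theta$ is lower semicontinuous: if $u\in M_\theta(x)$ and $x_j\to x$, then $\operatorname{dist}\{u,M_\theta(x_j)\}\to0$. The class $\mathcal D$ is definable and contains both constant rules.*

Exact ties are excluded, but effects may be arbitrarily small. Let $\mathcal P$ consist of the following distributions satisfying Assumption 1, with any covariate law:

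- those for which some rule in $\mathcal D$ is optimal and, for some $\theta$, the profile lies in $M_\theta(X)$ almost surely;
- the *homogeneous* distributions, in which $(A,Y)$ is independent of $X$.

Including the second group asks only that an estimator work when covariates are irrelevant. The following is our main result, and is proved in Appendix C.

**Theorem 3.2.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Some sequence of estimated rules, not necessarily in $\mathcal D$, has $\sup_{P\in\mathcal P}E\operatorname{Reg}=O(n^{-1/2})$.*

*(b) There is $\lambda\in(0,1]$ such that, for all $\theta$, $x$ and $a$, any two profiles in $M_\theta(x)$ that favor $a$ satisfy*
$$-(q_1-q_2)(m_1-m_2)\le(1-\lambda)\big(|\kappa_1|^{1/2}+|\kappa_2|^{1/2}\big)^2, \tag{6}$$
*where $q_i$ is the probability of treatment $a$ under profile $i$.*

*(c) There are $\lambda\in(0,1]$ and a class $\mathcal C$ of finite dimension such that every $P\in\mathcal P$ has a candidate $c\in\mathcal C$ with $B_\lambda(c)=0$.*

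*When these hold, the crossing estimator over $\mathcal C$ attains the rate in (a). If (6) fails for some such pair even with $\lambda=0$, then the minimax regret over $\mathcal P$ is bounded away from zero, uniformly in $n$.*

With $\lambda=0$, inequality (6) says that no pooling of the two profiles produces Simpson's paradox. Thus this paradox, or an arbitrarily close approach to it, is the only obstacle to root-$n$ regret. It is enough to check two profiles at a time.

**Remark 2.** No curve is redundant. If $\gamma\ne\gamma'$, some interior point of $J^2$ on one of them lies off the other, unless both run entirely along the boundary. A profile at that point with a small enough effect satisfies (3) for the first curve and violates it for the second. In particular, distinct curves through the interior give distinct conditions, of which double robustness uses only the vertical and horizontal ones.

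The dependence of Theorem 3.1 on $B_\lambda$, $\lambda$, $v$ and $n$ cannot be improved in general. The proof is in Appendix D.

**Theorem 3.3.** *For every integer $v\ge1$ there is a class $\mathcal C$ of dimension at most $v$ with the following property. For all $n\ge1$, $\lambda\in(0,1]$, $\epsilon\ge0$ and every estimator,*
$$\sup_P E\operatorname{Reg}\ \ge\ \min\left\{\frac1{64},\ \frac{\epsilon+\frac19\sqrt{v/n}}{\lambda}\right\},$$
*where the supremum is over distributions satisfying Assumption 1 and $\min_{c\in\mathcal C}B_\lambda(c)\le\epsilon$.*

Finally, we turn to the relaxation. For $|f|\le1$, put $w_a=(1+af)/2$. Let $\mathcal A(f)=E(|\Delta|\,|f-d^*|)/2$, which is the regret of giving treatment $a$ with probability $w_a$. The following result is proved in Appendix E.

**Theorem 3.4.** *Suppose that Assumption 1 holds, and let $\tilde d$ be given by (5). Fix any $f$ with $\|f\|_{\mathcal H_0}\le F$ and $|f(X)|\le1$ almost surely.*

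*(a) For $a=\pm1$, let $c_a$ be a candidate with constant rule $a$ and curves with second coordinate $b_a(x,s)$. Suppose that the functions $r_a(x,e,b)=b_a(x,e^{(a)}+b)-b$ have $\mathcal H_1$-norm at most $G$. Then for every $\lambda\in(0,1]$,*
$$E\operatorname{Reg}(\tilde d)\le\frac{K}{\eta\lambda}\Big[\sum_aE\{w_a(\rho_{c_a}-a\kappa+\lambda|\kappa|)_+\}+\frac{F^2(1+G)}{\sqrt n}\Big].$$

*(b) Suppose that $e_0(x)$, $b_0(x)$ and the coordinate functions $e$ and $b$ all have $\mathcal H_1$-norm at most $G$. Then*
$$E\operatorname{Reg}(\tilde d)\le K_\eta\Big\{\mathcal A(f)+D_\pi(e_0)D_Q(b_0)+\frac{F^2(1+G)}{\sqrt n}\Big\}.$$

The procedure is given none of $f$, $c_a$, $e_0$, $b_0$, $G$ or $\lambda$. For part (b) one may take $k_1=\{k_2(x,x')+ee'+bb'\}/3$, where $k_2$ is a kernel for the working models bounded by one. The bound then has the three parts found in Theorem 3.1 of Zhao et al. (2019): approximation error, nuisance error and estimation error. That theorem assumes that both nuisance estimators are consistent. Here the nuisance term can be zero when neither working model contains the truth.

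## 4. Illustrative examples

In both examples below, the constant $1/2$ lies in $I_Q(x)$ and a linear rule is optimal. Corollary 3.1 therefore gives root-$n$ regret with linear rules and intercept-only working models. The proof of the proposition is in Appendix D.

**Proposition 4.1.**

*(a) Consider the distributions satisfying Assumption 1 and $Q(x,-1)\le1/2\le Q(x,1)$. For every $n$, every estimator of $V^*$ has worst-case mean absolute error at least $1/32$ over this model.*

*(b) Let $X$ be uniform on two points with profiles $(3/4,\,3/4,\,1/2)$ and $(1/4,\,3/8,\,1/2)$. Fit a constant propensity score by maximum likelihood and a constant mean in each arm by least squares. The linear rule that maximizes the limiting AIPWE has regret $1/16$. So does the rule given by a linear function minimizing the limiting unpenalized EARL criterion, with hinge, squared hinge, logistic or exponential loss.*

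Part (a) shows that our guarantees cannot be obtained by first estimating values uniformly well. Part (b) shows that the standard doubly robust criteria do not already have this robustness.

## 5. Discussion

For the models of Theorem 3.2, the robustness available to a treatment decision at the root-$n$ rate is described exactly by monotone curves. Double robustness is a special case, and each of its two conditions can be widened from a point to an interval.

The results have several limitations. We treat one stage and two treatments. Regret is measured against the global optimum, so the approximation error of the class of rules is multiplied by a constant; we do not claim an exact best-in-class inequality. The characterization concerns pointwise restrictions, and does not cover smoothness assumptions that link different covariate values. When (6) holds with $\lambda=0$ but with no positive $\lambda$, we show that root-$n$ regret is impossible but do not determine the rate. We have not studied numerical performance.

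## Appendix A. Proofs of Lemma 2.1 and Theorem 3.1

**Proof of Lemma 2.1.** Fix $x$ and suppress it. Both coordinates of a working curve are 1-Lipschitz in $s$. A point $(y,z)\in J^2$ lies on $\gamma'$ exactly when $z-b'(y+z)=0$. This expression is nonincreasing in $y$ and nondecreasing in $z$. Hence
$$\psi(s)=b(s)-b'\{1-e(s)+b(s)\}$$
is continuous and nondecreasing. Also $\psi(2\eta)=\eta-b'(1)\le0$ and $\psi(2-2\eta)=1-\eta-b'(1)\ge0$. Its zero set is therefore a nonempty interval $[s_-,s_+]$.

The increments of $e$ and $b$ over this interval have a nonnegative product because $\gamma$ is monotone. They have a nonpositive product because $\gamma'$ is monotone. One of them thus vanishes, and the crossing set is a possibly degenerate axis-parallel segment with midpoint $\gamma\{(s_-+s_+)/2\}$.

Exchanging the candidates replaces $(\bar e,\bar b)$ by $(1-\bar e,\bar b)$. Since $Z_{-a}-(1-\bar e)=-(Z_a-\bar e)$, the score is antisymmetric.

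Put $\beta=(\rho_c-d\kappa+\lambda|\kappa|)_+$. Where $d'\ne d$, identity (2) gives
$$E\{h(c,c')\mid X\}\ge d\kappa-\rho_c\ge\lambda|\kappa|-\beta.$$
Where $d'=d$, the score is zero, and $\beta\ge\lambda|\kappa|I(d'\kappa<0)$ because $\rho_c\ge0$. In both cases the conditional mean is at least $\lambda|\kappa|I(d'\kappa<0)-\beta$. Take expectations. ∎

**Proof of Theorem 3.1.** Fix $c$ and put $W=\sup_{c'}|(\mathbb P_n-P)h(c,c')|$. Antisymmetry, the definition of $\hat c$ and Lemma 2.1 give
$$\mathbb P_nh(c,\hat c)=-\mathbb P_nh(\hat c,c)\le-\inf_{c'}\mathbb P_nh(c,c')+n^{-1}\le B_\lambda(c)+W+n^{-1}.$$
A second application of the lemma yields
$$\lambda R(\hat d)\le2B_\lambda(c)+2W+n^{-1}.$$
By (1), it remains to show that $EW\le K\sqrt{v/n}$.

Regard $s_\pm$ as functions of $x$ indexed by $c'$. For $s\in[2\eta,2-2\eta]$, put $\sigma=1-e(x,s)+b(x,s)$. Monotonicity of $\psi$ gives
$$s_+(x)\ge s\iff b'(x,\sigma)\ge b(x,s),\qquad s_-(x)>s\iff b'(x,\sigma)>b(x,s).$$
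Thus the subgraphs of $s_\pm$ are preimages of the subgraphs of $b'$ under a map that does not depend on $c'$. Strict and weak subgraphs have the same VC dimension, since thresholds can be perturbed on a finite shattered set. Each of $s_-$ and $s_+$ therefore ranges over a VC-subgraph class of dimension at most $v$.

The function $s\mapsto\{Z_{d(X)}-e(X,s)\}\{Y-b(X,s)\}$ is bounded by one and is 1-Lipschitz. The indicators $I(d\ne d')$ form a class of VC dimension at most $v$. The covering bound for VC-subgraph classes (van der Vaart and Wellner, 1996, Theorem 2.6.7) now shows that $\{h(c,c'):c'\in\mathcal C\}$ has uniform $L_2$ entropy at most $Kv\log(2/\delta)$ at radius $\delta\le1$. The entropy integral bound (their Theorem 2.14.1) gives $EW\le K\sqrt{v/n}$. ∎

## Appendix B. Proof of Corollary 3.1

Fix a candidate in the class and a point $x$. Write $a=d(x)$ and $q=\pi(a;x)$. For $(y,z)\in J^2$, we claim that
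$$\rho_{\gamma_x}(y,z)\le\frac{\{z-b_0-t(y-e_0^{(a)})\}^2}{4t}. \tag{7}$$
The right side is the maximum of the quadratic $(e-y)(z-b)$ along the untruncated line. Truncation moves $e$ towards $y$ and $b$ towards $z$ without passing them, so it cannot increase the positive part of the product. This proves (7). Part (b) follows from Theorem 3.1 with $\lambda=1/2$.

For part (a), let $b^\circ$ be the point of $I_Q$ nearest to $b_0$. Let $e^\circ$ be the point nearest to $e_0^{(a)}$ in the interval with endpoints $q+a\kappa/m$ and $q-a\kappa/(1-m)$. This interval is $I_\pi$ if $a=1$, and its reflection otherwise. Both $e^\circ$ and $b^\circ$ lie in $J$. Put $\rho^\circ=\rho_{\gamma_x}(e^\circ,b^\circ)$.

Suppose first that $a\kappa\ge0$. We show that
$$\rho_c\le(1-\eta/2)|\kappa|+4\eta^{-2}\rho^\circ. \tag{8}$$
Take $(e,b)$ on the curve with $(e-q)(m-b)>(1-\eta/2)|\kappa|$; other points cause no difficulty. If $e>q$ and $b<m$, set
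$$y_1=\frac{e-q}{1-q},\qquad y_2=\frac{m-b}{m},\qquad z=\frac{|\kappa|}{m(1-q)}.$$
Then $y_1,y_2\le1-\eta$ and $y_1y_2>(1-\eta/2)z$. Since $1-\eta\le(1-\eta/2)^2$, it follows that $y_j-z\ge\eta y_j/2$ for $j=1,2$.

The endpoints of the two intervals give $e-e^\circ\ge(1-q)(y_1-z)$ and $b^\circ-b\ge m(y_2-z)$. Therefore
$$\rho^\circ\ge(e-e^\circ)(b^\circ-b)\ge(\eta^2/4)(e-q)(m-b).$$
The case $e<q$, $b>m$ follows by reflecting both coordinates about $1/2$. This proves (8).

If $a\kappa<0$, then $|q-e^\circ|\le|\kappa|/\eta$ and $|m-b^\circ|\le|\kappa|/\eta$, so $\rho_c\le\rho^\circ+2|\kappa|/\eta$. Combining the two cases,
$$B_{\eta/2}(c)\le4\eta^{-2}E\rho^\circ+(2+2/\eta)R(d).$$
By (7), $E\rho^\circ\le\{D_Q(b_0)+tD_\pi(e_0)\}^2/(4t)$. The infimum of this bound over $t>0$ is $D_\pi(e_0)D_Q(b_0)$. Apply Theorem 3.1. ∎

## Appendix C. Proof of Theorem 3.2

**Lemma C.1.** *Let $X$ be uniform on $N$ distinct points. Attach to the points independent random conditional laws $G_1,\dots,G_N$ for $(A,Y)$. Draw a sample of size $n$ and a further covariate $X_0$. Consider the joint law of the sample, $X_0$, and the conditional law attached to $X_0$. It changes by at most $(n+1)^2/N$ in total variation if the sample is instead drawn, independently of everything else, with conditional laws $EG_j$.*

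*Proof.* The two laws agree given that $X_0,\dots,X_n$ are distinct. A repetition has probability at most $(n+1)^2/N$. ∎

The implication (c)⇒(a) is Theorem 3.1.

**(a)⇒(b), and the final assertion.** Fix two profiles in $M_\theta(x)$ that favor $a$, and fix $\alpha\in(0,1)$. Give the profiles binary outcomes, and let $\bar G$ be the mixture of the two laws of $(A,Y)$ with weights $\alpha$ and $1-\alpha$. The profile of $\bar G$ lies in $J^3$.

Put $\bar\kappa=\alpha|\kappa_1|+(1-\alpha)|\kappa_2|>0$. The covariance of $Z_a$ and $Y$ under $\bar G$ is
$$\kappa_{\rm mix}=\bar\kappa+\alpha(1-\alpha)(q_1-q_2)(m_1-m_2). \tag{9}$$
Let $\delta=\bar Q(a)-\bar Q(-a)$ be the corresponding difference of means, which has the sign of $\kappa_{\rm mix}$. We have
$$\min_{0<\alpha<1}\frac{\bar\kappa}{\alpha(1-\alpha)}=\big(|\kappa_1|^{1/2}+|\kappa_2|^{1/2}\big)^2.$$
Hence (6) is equivalent to $\kappa_{\rm mix}\ge\lambda\bar\kappa$ for all $\alpha$.

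Fix $n$ and an estimator $\check d$ with worst-case expected regret $r_n$ over $\mathcal P$. By lower semicontinuity, we can choose $N$ distinct points near $x$ at which $M_\theta$ contains profiles arbitrarily close to the two given ones. These profiles still favor $a$. At each point, choose between them independently with probabilities $\alpha$ and $1-\alpha$, and let $X$ be uniform on the points. Every resulting distribution belongs to $\mathcal P$, since the constant rule $a$ is optimal.

Apply Lemma C.1 and (1), taking $N$ large and the approximations close. For every $\iota>0$ we obtain a covariate law $\mu$ such that
$$\bar\kappa\,\nu\le r_n+\iota, \tag{10}$$
where $\nu$ is the probability that $\check d(X_0)=-a$ under the homogeneous law $\mu\times\bar G$.

If $\delta<0$, that homogeneous law also gives $|\delta|(1-\nu)\le r_n$. Together with (10), this forces $r_n\ge\min(|\delta|,\bar\kappa)/2$ for every $n$. This proves the final assertion, and shows that (a) implies $\delta\ge0$.

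Now assume (a), so that $r_n\le\epsilon_n=Ln^{-1/2}$ for all $n$ and some $L\ge1$. Take $n$ with $\delta\le\epsilon_n\le1/4$. Choose a subinterval of $J$ of length $2\epsilon_n$ containing $\bar Q(a)$. Let $G'$ have binary outcomes, the same propensity as $\bar G$, and means $Q'(a)<Q'(-a)$ equal to the endpoints of this subinterval.

Each mean has moved by at most $3\epsilon_n$, so $\chi^2(G'\,\|\,\bar G)\le12\epsilon_n^2/\eta$. The likelihood ratio of the two samples therefore has second moment at most $\Lambda=\exp(12L^2/\eta)$.

Under $\mu\times G'$, choosing $a$ costs $2\epsilon_n$, so $\check d(X_0)=-a$ has probability at least $1/2$. The Cauchy–Schwarz inequality gives $\nu\ge1/(4\Lambda)$. Letting $\iota\to0$ in (10), we obtain $\bar\kappa\le4\Lambda\epsilon_n$.

It follows that $\bar\kappa\le8\Lambda\delta$. If $\delta=0$, let $n\to\infty$. If $0<\delta\le1/8$, choose $n$ with $\delta\le\epsilon_n\le2\delta$. If $\delta>1/8$, use $\bar\kappa\le1/4$. Finally, $\kappa_{\rm mix}\ge\eta\delta/2$, so (b) holds with $\lambda=\eta/(16\Lambda)$. This constant does not depend on $\theta$, $x$, $a$, $\alpha$ or the profiles.

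**(b)⇒(c).** Fix $\theta$, $x$ and $a$. To each profile in $M_\theta(x)$ that favors $a$, associate the point $(q,m)$ and the number $\ell=(1-\lambda)|\kappa|$. Add the corners $(\eta,\eta)$ and $(1-\eta,1-\eta)$, each with $\ell=0$. Any two of these points satisfy
$$-(q_1-q_2)(m_1-m_2)\le(\ell_1^{1/2}+\ell_2^{1/2})^2.$$
For two profiles this is (6). If either point is a corner, the left side is nonpositive.

For each point put
$$\sigma=q+m,\qquad\tau=m-q,\qquad r(s)=\{4\ell+(\sigma-s)^2\}^{1/2}.$$
The preceding inequality and the triangle inequality in $\mathbb R^2$ give
$$|\tau_1-\tau_2|\le\{4(\ell_1^{1/2}+\ell_2^{1/2})^2+(\sigma_1-\sigma_2)^2\}^{1/2}\le r_1(s)+r_2(s).$$
Define $g(s)=\sup\{\tau-r(s)\}$, with the supremum over all the points. Then $g$ is 1-Lipschitz, and $|g(s)-\tau|\le r(s)$ for every point. The corners force $g(2\eta)=g(2-2\eta)=0$. Hence
$$e(s)=\{s-g(s)\}/2,\qquad b(s)=\{s+g(s)\}/2$$
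defines a working curve $\gamma_{\theta,x,a}$. For every point and every $s$,
$$4\{e(s)-q\}\{m-b(s)\}=\{\tau-g(s)\}^2-(\sigma-s)^2\le4\ell.$$
The gap at each of the profiles is thus at most $(1-\lambda)|\kappa|$.

Let $\mathcal C$ contain the candidates $(d,\,x\mapsto\gamma_{\theta,x,d(x)})$ for all $d\in\mathcal D$ and all $\theta$. To cover the homogeneous distributions, add both constant rules, paired with each two-segment path that joins the corners through a point of $J^2$. Every $P\in\mathcal P$ then has a candidate with $B_\lambda=0$. The formula for $g$ is first-order, so $\mathcal C$ is definable and has finite dimension. ∎

## Appendix D. Proofs of Theorem 3.3 and Proposition 4.1

**Proof of Theorem 3.3.** Partition $\mathbb R^p$ into $v$ infinite Borel cells. Let $\mathcal C$ contain all rules that are constant on cells, each paired with the diagonal curve $e=b$. Set
$$\delta=\tfrac19\sqrt{v/n},\qquad \kappa_1=\min\{1/64,(\epsilon+\delta)/\lambda\},\qquad r=\{(\kappa_1-\delta)_+\}^{1/2}.$$

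Let $X$ be uniform on $N$ points, equally divided among the cells. Draw the optimal treatment $a$ independently and uniformly for each cell. At each point draw an independent uniform sign $\xi$, and use the binary-outcome law with
$$\pi(a;x)=\tfrac12+r\xi,\qquad m(x)=\tfrac12-r\xi,\qquad a\kappa(x)=\kappa_1.$$
Since $r\le1/8$, all profiles lie in $[1/4,3/4]^3$. By (7), the gap is at most $r^2$. The optimal candidate therefore has $B_\lambda\le(\lambda\kappa_1-\delta)_+\le\epsilon$.

By Lemma C.1, as $N\to\infty$ we may replace these laws by their averages over $\xi$. Under the averaged law, $Z_1$ and $Y$ are fair coins. By (9), their covariance is $a\kappa_0$, where $\kappa_0=\min(\kappa_1,\delta)$.

Changing the optimal treatment in one cell changes the law of the sample by Kullback–Leibler divergence
$$\frac nv\,4\kappa_0\log\frac{1+4\kappa_0}{1-4\kappa_0}\le\frac{35n\delta^2}{v}<\frac12.$$
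By Pinsker's inequality, the total variation distance is at most $1/2$. Any estimator therefore errs at $X_0$ with average probability at least $1/4$. Under the original laws each error costs $|\Delta|\ge4\kappa_1$. Letting $N\to\infty$ gives the bound $\kappa_1$. ∎

**Proof of Proposition 4.1.** (a) At each of $N$ equally likely points, choose independently and with equal probability between the profiles $(3/4,3/4,1/2)$ and $(1/4,1/2,1/2)$, with binary outcomes. Then $V^*\to5/8$ in probability as $N\to\infty$.

The averaged law has the constant profile $(1/2,11/16,1/2)$. It also belongs to the model, and has $V^*=11/16$. By Lemma C.1, the total variation distance between the two sample laws tends to zero. We may take the estimator to lie in $[0,1]$. Its two mean absolute errors then sum to at least $1/16-o(1)$.

(b) The fitted propensity converges to $1/2$. The fitted means converge to $21/32$ in arm $1$ and $1/2$ in arm $-1$. Denote these limits by $\pi^m$ and $Q^m$, and put
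$$W_a=Q^m(a)+Z_a\{Y-Q^m(a)\}/\pi^m(a).$$
Direct calculation gives $E(W_1-W_{-1}\mid X)=19/64$ at the first point and $1/64$ at the second. The limiting AIPWE is therefore maximized by giving treatment $1$ at both points. Since $\Delta=-1/8$ at the second point, the regret is $1/16$.

The EARL criterion with loss $\phi$ is $\sum_aE[|W_a|\phi\{a\operatorname{sgn}(W_a)f(X)\}]$. At each point it equals $c_+\phi(f)+c_-\phi(-f)$, where $c_+-c_-=E(W_1-W_{-1}\mid X)>0$. This convex function has negative derivative at zero, so its minimizers are positive. Linear functions with an intercept take arbitrary values at two points, so EARL gives the same rule. ∎

## Appendix E. Proof of Theorem 3.4

**Calibration.** Let $\mathcal H$ be the Hilbert space with kernel $k$, and put
$$\Psi_i=\sum_{j\le i}k\{\cdot,(X_j,\omega_j)\}(O_j-\omega_j)\in\mathcal H^2.$$
Since $k\le4$ and $|O_i-\omega_i|^2\le2$,
$$\|\Psi_i\|_{\mathcal H^2}^2\le\|\Psi_{i-1}\|_{\mathcal H^2}^2+2\langle\Phi_i(\omega_i),O_i-\omega_i\rangle+8.$$
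Given $X_i$ and the earlier observations, $\omega_i$ is fixed and $O_i$ has mean in $J^2$. Hence (4) gives $E\|\Psi_n\|_{\mathcal H^2}^2\le10n$.

**A general bound.** Write $q=\pi(a;x)$. For $a=\pm1$, suppose that $\xi_a,\zeta_a\in\mathcal H_1$ have norms at most $G$. Suppose also that $\beta_a(x)\ge0$ satisfies
$$a\kappa+(q-e^{(a)})(m-b)+\xi_a\,(m-b)+\zeta_a\,(q-e^{(a)})\ge\lambda|\kappa|-\beta_a \tag{11}$$
for all $x$ and all $(e,b)\in J^2$. We show that
$$\frac\lambda2\,E R(\tilde d)\le\lambda E(|\kappa|w_{-d^*})+\sum_aE(w_a\beta_a)+\frac{KF^2(1+G)}{\sqrt n}. \tag{12}$$

Let $\tilde w_a=(1+a\tilde f)/2$, which lies in $[0,1]$ at the sample points. Optimality in (5) gives
$$0\ge\sum_i(w_1-\tilde w_1)(X_i)S_i=\sum_{i,a}(w_a\tilde w_{-a})(X_i)\,aS_i.$$
We make two replacements in the last sum.

First replace $aS_i$ by
$$T_{a,i}=aS_i+\xi_a(X_i,\omega_i)(Y_i-b_i)+\zeta_a(X_i,\omega_i)(Z_{a,i}-e_i^{(a)}).$$
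Both $w_a$ and $\tilde w_{-a}$ have norm at most $F$ for the kernel $1+k_0$. Norms are submultiplicative under products of kernels (Aronszajn, 1950). Hence $w_a\tilde w_{-a}\cdot(a\zeta_a,\xi_a)$ has $\mathcal H^2$-norm at most $\sqrt2F^2G$. By the reproducing property, the sum changes by at most $2\sqrt2F^2G\|\Psi_n\|_{\mathcal H^2}$.

Next replace $T_{a,i}$ by its mean $\bar T_{a,i}$ given $X_i$ and the earlier observations. For each $a$, the change is at most $F$ times the Hilbert norm of
$$\sum_i\{1+k_0(\cdot,X_i)\}\,w_a(X_i)(T_{a,i}-\bar T_{a,i}).$$
The terms are martingale differences, and $|T_{a,i}|\le1+2G$. The expected norm is therefore at most $(1+2G)\sqrt{2n}$.

By (2), $\bar T_{a,i}$ is the left side of (11) at $(X_i,\omega_i)$. At the sample points we also have $\sum_aw_a\tilde w_{-a}\ge\tilde w_{-d^*}-w_{-d^*}$. It follows that $\lambda E\,\mathbb P_n(|\kappa|\tilde w_{-d^*})$ is at most the right side of (12).

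Now truncate $\tilde w_{-d^*}$ to $[0,1]$, which changes no sample value. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) over the ball $\|f\|_{\mathcal H_0}\le F$. This replaces $\mathbb P_n$ by $P$ at an expected cost of at most $KF/\sqrt n$. The truncated function is at least $1/2$ wherever $\tilde d\ne d^*$, which proves (12).

**Part (a).** Take $\xi_a=r_a$ and $\zeta_a=-r_a$. The point $(e^{(a)}-r_a,\,b+r_a)$ lies on the curve of $c_a$. The left side of (11) equals
$$a\kappa+(q-e^{(a)}+r_a)(m-b-r_a)+r_a^2\ \ge\ a\kappa-\rho_{c_a}.$$
Thus (11) holds with $\beta_a=(\rho_{c_a}-a\kappa+\lambda|\kappa|)_+$. Since $\beta_{-d^*}\ge\lambda|\kappa|$, the first term on the right of (12) is at most the second. Apply (1).

**Part (b).** Write $\delta_\pi=\operatorname{dist}(e_0,I_\pi)$ and $\delta_Q=\operatorname{dist}(b_0,I_Q)$. Suppose first that $D_Q(b_0)\le D_\pi(e_0)$. For $0<t\le2\eta^3$, take
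$$\xi_a=0,\qquad\zeta_a=(b-b_0)-ta(e-e_0).$$
These functions have norm at most $4G$. With $y=e^{(a)}-q$ and $y_0=e_0^{(a)}-q$, the left side of (11) is
$$a\kappa+y(b_0-m)+ty(y-y_0).$$

Let $b^\circ$ be the point of $I_Q$ nearest to $b_0$. If $a\kappa\ge0$, then $b^\circ-m\in[-|\kappa|/(1-q),\,|\kappa|/q]$ and $y\in[\eta-q,\,1-\eta-q]$. Hence $y(b^\circ-m)\ge-(1-\eta)|\kappa|$. If $a\kappa<0$, we use $y(b^\circ-m)\ge-|\kappa|/\eta$.

For the remaining terms, minimize over $y$ and use $|y_0|\le\delta_\pi+|\kappa|/\eta$ and $|\kappa|\le1/4$:
$$y(b_0-b^\circ)+ty(y-y_0)\ge-\frac{(t|y_0|+\delta_Q)^2}{4t}\ge-t\delta_\pi^2-\frac{\delta_Q^2}{t}-\frac{\eta|\kappa|}{2}.$$
Thus (11) holds with $\lambda=\eta/2$ and
$$\beta_a=t\delta_\pi^2+\delta_Q^2/t+(2/\eta)|\kappa|I(a\kappa<0).$$
Choose $t=2\eta^3D_Q(b_0)/D_\pi(e_0)$, or let $t\downarrow0$ if $D_Q(b_0)=0$. The result follows from (12) and (1).

If $D_\pi(e_0)<D_Q(b_0)$, take $\zeta_a=0$ and $\xi_a=a(e-e_0)-t(b-b_0)$. The same argument applies with the two coordinates exchanged, because interchanging $q$ and $m$ interchanges the endpoint formulas of the two intervals. ∎
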